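# Distributionally Robust Markovian Traffic Equilibrium with a Common Copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the distributionally robust Markovian traffic equilibrium of Ahipaşaoğlu, Arıkan and Natarajan, only the marginal distributions of the link errors are known, and the worst-case copula at a node is chosen separately for each destination. We ask what happens when one copula must serve all destinations. Under their assumptions nothing changes with two destinations or with two exits per node, but with three of each the problem is NP-hard. We then determine how well its optimal value can be approximated, measuring the loss as a factor on the scale of the mean-zero errors. With at most $m$ exits per node, one explicit copula achieves the factor $\lceil m/2\rceil/(2\lceil m/2\rceil-1)$ for all marginals, costs and demands. For $m\ge3$, guaranteeing any larger factor is NP-hard. More generally, for every fixed admissible error law used up to scale, no polynomial-time algorithm beats the best fixed copula unless P = NP. As $m$ grows, this threshold tends to $1/\ln4$ for exponential errors and to $1/\sqrt2$ for normal errors. The flows are harder than the value: it is NP-hard to tell whether a given link carries almost none or almost all of the demand.

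*Keywords:* Markovian traffic equilibrium, distributionally robust, copula, correlation gap, hardness of approximation

## 1 Introduction

A Markovian traffic equilibrium (MTE) describes users who pick one link at a time, after seeing random errors on the exits of their current node (Baillon and Cominetti, 2008). Ahipaşaoğlu, Arıkan and Natarajan (2019) assumed that the planner knows only the marginal distributions of these errors. Their model, MTE-MDM, uses the dependence structure that minimizes the equilibrium objective, and it is a convex program.

The convex formulation relies on a freedom that is easy to overlook: the copula is indexed by both the node and the destination. Two exits may be opposed for drivers going to the airport and aligned for drivers going to the station. Suppose instead that the dependence comes from the junction itself, or from tastes that are distributed in the same way in every group of users. Then there is only one copula per node, and the robust equilibrium need not be the equilibrium of any such population. In this paper we study the robust equilibrium under a common copula. Our contributions are as follows.

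(a) We characterize when the restriction is free. Under the assumptions of MTE-MDM, it is free whenever each node has at most two exits or serves at most two destinations (Proposition 1). With three exits and three destinations, the problem is NP-hard (Proposition 5).

(b) We bound the loss on every network, with congestion and arbitrary mean-zero marginals. Pairing the exits at random and making each pair antithetic is at least as adverse as the destination-specific worst case with errors multiplied by
$$\kappa_m=\frac{\lceil m/2\rceil}{2\lceil m/2\rceil-1},$$
where $m$ is the largest out-degree (Proposition 2). This constant is sharp, and it equals $2/3$ for three or four exits. For exponential errors with one scale per node, and for normal errors, we find the sharp degree-free constants $1/\ln4$ and $1/\sqrt2$ (Propositions 3 and 4).

(c) Our main result is that adapting the copula to the network cannot improve these guarantees. Fix $m\ge3$ and an admissible error law, used up to a scale at each node. The factor achieved by the best single copula is then exactly the threshold beyond which approximation is NP-hard (Proposition 6). The same construction gives networks in which MTE-MDM leaves a link almost empty, although that link carries almost all the demand under every common copula.

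## 2 Markovian Choice with a Common Copula

Consider a node with three exits and three destinations, where destination $d$ can be reached through the two exits other than $d$. All costs are zero, and each error is $\pm1$ with equal probability. The users of exits $j$ and $k$ gain
$$E\max\{\tilde\epsilon_j,\tilde\epsilon_k\}=P(\tilde\epsilon_j\ne\tilde\epsilon_k).$$
With its own copula, each destination gains 1. But two of any three signs agree, so under a common copula the average gain is at most $2/3$. We will see that no network with three exits per node loses more than this one, and that in general the loss cannot be reduced efficiently.

### 2.1 Notation

Let $G=(N,A)$ be a directed network with destination set $D$. The demand from $i$ to $d$ is $h_i^d\ge0$, and $i$ is an origin of $d$ if it is positive. The subnetwork $G_d=(N_d\cup\{d\},A_d)$ consists of the links on walks that start at an origin of $d$ and stop on reaching $d$. The exits of $i$ in $G_d$ are $N_d^+(i)$. A user bound for $d$ perceives the cost of link $(i,j)$ as $t_{ij}-\tilde\epsilon_{ij}^d$, where $t_{ij}=\tau_{ij}(f_{ij})$ depends on the total flow. We make the following assumptions.

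**A1** Errors are independent across nodes and across visits.

**A2** The marginal $F_{ij}^d$ of $\tilde\epsilon_{ij}^d$ is known and has mean zero.

**A3** Each marginal has a positive density on its support, which is $\mathbb R$ or a half-line $(a,\infty)$.

**A4** Each $\tau_{ij}$ is continuous, strictly increasing and unbounded, with $\tau_{ij}(0)\ge0$.

These are the assumptions of MTE-MDM, with centred errors and unbounded link cost functions. We assume A1, A2 and A4 throughout, and A3 where stated. A law is *admissible* if it satisfies A2 and A3.

A *common copula* $C=(C_i)_{i\in N}$ gives, for each node $i$, a joint law of uniform variables $U_{ij}$, one per exit. At *scale* $s\ge0$ the errors are $s(F_{ij}^d)^{-1}(U_{ij})$. The marginals may therefore still depend on the destination. For a vector $c$ of exit costs, put
$$\varphi_i^d(c;C_i,s)=E\min_{j\in N_d^+(i)}\{c_j-s(F_{ij}^d)^{-1}(U_{ij})\},\qquad \varphi_i^{d*}(c;s)=\min_{C_i}\varphi_i^d(c;C_i,s).$$

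We drop $i$ and $d$ when they are fixed. Let $\Phi_j(p)=\int_{1-p}^1F_j^{-1}(u)\,du$. This function is concave and vanishes at 0 and 1. The marginal distribution model (Natarajan et al., 2009) states that
$$\varphi^*(c;s)=\min_{p\in\Delta}\sum_j\big(c_jp_j-s\Phi_j(p_j)\big),\tag{1}$$
where $\Delta$ is the unit simplex. Indeed, a rule $J$ with law $p$ has $E[F_j^{-1}(U_j);J=j]\le\Phi_j(p_j)$, with equality when $\{J=j\}=\{U_j>1-p_j\}$. Under A3 and for $s>0$, the minimizer is unique and positive.

### 2.2 Literature Review

The closest work is Ahipaşaoğlu et al. (2019), whose marginal distribution model goes back to Lai and Robbins (1976), Natarajan et al. (2009) and Mishra et al. (2014). Yao and Zhang (2026) give a recent extension of Markovian equilibrium to perturbed utility models. We have not found the common-copula problem in this literature.

Sharing a copula makes the uncertainty non-rectangular. Non-rectangular robust Markov decision problems are known to be NP-hard (Mannor et al., 2012; Wiesemann et al., 2013; Kitamura et al., 2026). Those results concern uncertain transitions and rewards, and they do not give an approximation threshold for an unknown copula.

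The correlation gap of Agrawal et al. (2012) compares independence with the worst coupling, and gives the ratio $1-1/e$ for maxima of nonnegative variables. That ratio changes when a constant is added to the variables, and it says nothing about the centred gain in the example above. We compare error scales instead, which allows the bound to pass through the network and through congestion without loss.

Several of our tools come from elsewhere. The three-exit obstruction appears in the study of simultaneous maximal couplings (Angel and Spinka, 2019). Antithetic pairs are due to Hammersley and Morton (1956). The sequential rule in Appendix A.3 is in the style of online contention resolution (Alaei, 2014; Ma et al., 2025). The hardness proof combines Label Cover, the multi-prover idea of Feige (1998), the long code of Bellare et al. (1998), and the deletion method for large girth (Erdős, 1959; compare Dinitz et al., 2012). Håstad (2001) proved that a solution which ignores the instance can be optimal in polynomial time, and our main result has that form.

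### 2.3 Robust Equilibrium with a Common Copula

Let $\Psi_{ij}(t)=\int_{\tau_{ij}(0)}^t\tau_{ij}^{-1}(\omega)\,d\omega$ for $t\ge\tau_{ij}(0)$, and let $\Psi_{ij}(t)=0$ for smaller $t$. Write $c_i^d=(t_{ij}+w_j^d)_{j\in N_d^+(i)}$. Given functions $\psi_i^d$, consider the program
$$\max_{\mathbf t,\mathbf w}\Big\{\sum_{d\in D}\sum_{i\in N_d}h_i^dw_i^d-\sum_{(i,j)\in A}\Psi_{ij}(t_{ij})\ :\ w_i^d\le\psi_i^d(c_i^d),\ w_d^d=0\Big\}.\tag{2}$$

Its value is denoted by $Z(C,s)$ when $\psi_i^d=\varphi_i^d(\cdot\,;C_i,s)$, and by $Z^*(s)$ when $\psi_i^d=\varphi_i^{d*}(\cdot\,;s)$. The first is the Baillon–Cominetti program, and the second is MTE-MDM.

An *equilibrium* is a triple $(\mathbf t,\mathbf w,\mathbf x)$ with $\mathbf x\ge0$, $w_d^d=0$ and
$$w_i^d=\psi_i^d(c_i^d),\quad x_{ij}^d=n_i^dp_{ij}^d,\quad n_i^d=h_i^d+\sum_kx_{ki}^d,\quad t_{ij}=\tau_{ij}\Big(\sum_dx_{ij}^d\Big),$$
where $p_i^d$ is a supergradient of $\psi_i^d$ at $c_i^d$. For $\varphi$, this means that $p_i^d$ is the law of a cheapest exit under some tie-breaking rule. For $\varphi^*$, it means that $p_i^d$ solves (1).

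MTE-MDM is the equilibrium under the destination-specific copulas that minimize the value of (2). We keep this criterion and restrict the copulas.

**Definition 1.** *Let $Z^c(s)=\min_CZ(C,s)$, where the minimum is over common copulas. A common-copula robust equilibrium is an equilibrium at scale 1 under a copula that attains $Z^c(1)$.*

**Lemma 1.** *For both choices of $\psi$, an equilibrium exists, and every equilibrium solves (2). The minimum defining $Z^c(s)$ is attained. Moreover $Z^*(s)\le Z^c(s)$, and both are nonincreasing in $s$.*

All proofs are in Appendix A. We call a number $z$ an *$\alpha$-approximation*, for $0<\alpha\le1$, if
$$Z^c(1)\le z\le Z^c(\alpha).$$
Its error is then no larger than that caused by underestimating the scale of the errors by the factor $\alpha$. Unlike a ratio of objective values, this notion is unaffected by adding a constant cost to every trip.

## 3 When a Common Copula Is Free

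Let $p_i^d$ be the choice probabilities of MTE-MDM at scale 1, extended by zero outside $N_d^+(i)$.

**Proposition 1.** *Assume A3. Then $Z^c(1)=Z^*(1)$ if and only if, at every node $i$, there are jointly distributed random exits $J^d\sim p_i^d$, one for each destination with $i\in N_d$, such that*
$$P(J^d=J^e=j)=\min\{p_{ij}^d,p_{ij}^e\}\qquad\text{for all }d,e,j.\tag{3}$$
*In that case MTE-MDM is a common-copula robust equilibrium. Condition (3) holds at every node that has at most two exits or belongs to at most two of the sets $N_d$.*

The condition says that every pair of destinations can be maximally coupled at the same time. The example of Section 2 is the smallest case in which this fails.

## 4 A Universal Copula

The *random antithetic copula* $C^a$ is defined as follows. At each node, choose a uniformly random partition of the exits into pairs, with one exit left single if their number is odd. Give the members of a pair the values $U$ and $1-U$, independently across blocks. This copula uses nothing but the out-degree. Let $C^\perp$ denote independence.

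**Proposition 2.** *If all out-degrees are at most $m$, then for arbitrary mean-zero marginals*
$$Z^*(1)\le Z^c(1)\le Z(C^a,1)\le Z^*(\kappa_m)\le Z^c(\kappa_m).$$
*Whatever the out-degrees, $Z(C^\perp,1)\le Z^*(1/2)$.*

Thus the convex program of MTE-MDM, with its errors multiplied by $\kappa_m$, returns a $\kappa_m$-approximation. The last statement also bounds the conservatism of MTE-MDM: halving its errors more than removes the effect of its worst-case dependence, relative to independent errors.

Better factors are available when the shape of the marginals is known. A network is *of type $F$* if every exit of node $i$ has, for every destination, the error law of $\sigma_i\tilde\epsilon$, where $\tilde\epsilon\sim F$ and $\sigma_i>0$.

**Definition 2.** *Consider one node with $m$ exits, each with marginal $F$. Let $\kappa(F,m)$ be the largest $\kappa\in[0,1]$ for which some copula $C$ satisfies*
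$$\varphi(c;C,1)\le\varphi^*(c;\kappa)\qquad\text{for all }c\in\mathbb R^m.\tag{4}$$

**Proposition 3.** *Let $F$ be admissible and $m\ge3$. On every network of type $F$ with out-degrees at most $m$, the number $Z^*(\kappa(F,m))$ is a $\kappa(F,m)$-approximation. Furthermore,*
$$\kappa_m\le\kappa(F,m)\le\bar\kappa(F,m):=\frac1{m-1}\sum_{k=1}^{m-1}\frac{\Phi(k/m)}{\Phi(1/2)}<1.$$
*The infimum of $\kappa(F,m)$ over admissible $F$ is $\kappa_m$, and it is approached by mixtures of two normal distributions.*

### 4.1 Special Cases: Exponential and Normal Marginals

Exponential marginals with one scale per node make MTE-MDM the nested recursive logit model (Ahipaşaoğlu et al., 2019, Corollary 1). Normal marginals with a Gaussian copula give a probit model at each node.

**Proposition 4.**

*(i) If, for each $i$ and $d$, the marginals $F_{ij}^d$ are centred exponentials with a common scale, then $Z(C^\perp,1)\le Z^*(1/\ln4)$.*

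*(ii) If the marginals are normal with arbitrary positive variances, and each $C_i$ is a Gaussian copula with all correlations at most $\rho\in[-1,1)$, then $Z(C,1)\le Z^*\big(\sqrt{(1-\rho)/2}\big)$.*

*(iii) As $m\to\infty$, $\kappa(F,m)$ tends to $1/\ln4$ for exponential $F$ and to $1/\sqrt2$ for normal $F$.*

In grid simulations with normal errors, Ahipaşaoğlu et al. found their model accurate for $\rho$ near $-1$ and less accurate as $\rho$ grows. Part (ii) is a counterpart of this observation for the objective value, valid on every network. Taking $\rho=-1/(m-1)$ gives the normal lower bounds in Table 1.

**Table 1:** Values of, or bounds on, $\kappa(F,m)$.

| Marginals | $m=3$ | $m=4$ | $m\to\infty$ |
|---|---|---|---|
| Infimum over all $F$ | $2/3$ | $2/3$ | $1/2$ |
| Exponential | $[0.721,\,0.919]$ | $[0.721,\,0.875]$ | $1/\ln4$ |
| Normal | $[0.866,\,0.912]$ | $[0.816,\,0.865]$ | $1/\sqrt2$ |

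## 5 Computational Complexity

The two exceptions in Proposition 1 cannot be extended.

**Proposition 5.** *For every fixed admissible $F$, computing $Z^c(1)$ within a certain positive additive constant is NP-hard. This holds on acyclic networks of type $F$ with three destinations and out-degrees at most three.*

A planner knows the costs and demands, and could hope to use them to find a more adverse copula than the fixed one of Definition 2. Our main result shows that this gives no better guarantee.

**Proposition 6.** *Fix an admissible $F$, an integer $m\ge3$, $\alpha\in(\kappa(F,m),1]$ and $\varepsilon\in(0,1/2)$. There are constants $b_1<b_2$ with the following property. Given an acyclic network of type $F$ with out-degrees at most $m$, affine link costs, total demand $H$ and a marked link, it is NP-hard to distinguish between these cases:*

*(Y) $Z^c(\alpha)\le b_1H$, and the marked link carries at most $\varepsilon H$ in every common-copula robust equilibrium.*

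*(N) $Z^c(1)\ge b_2H$, and the marked link carries at least $(1-\varepsilon)H$ in every equilibrium at scale 1 under every common copula.*

*In both cases the constructed networks have $Z^*(\alpha)\le b_1H$, and MTE-MDM at scale 1 puts at most $\varepsilon H$ on the marked link.*

An $\alpha$-approximation distinguishes (Y) from (N), even if it is computed with a small additive error per user. Propositions 2–4 and 6 therefore give the following.

**Corollary 1.** *Let $m\ge3$. On networks of type $F$, with $F$ admissible and out-degrees at most $m$, one convex program gives a $\kappa(F,m)$-approximation, and every larger factor is NP-hard. Over all admissible marginals, the threshold is $\kappa_m$. With no bound on the degree, it is $1/\ln4$ for exponential $F$ and $1/\sqrt2$ for normal $F$.*

The networks in case (N) also give two conclusions that need no complexity assumption. The factor $\kappa(F,m)$ is exactly the largest gap between the two robust models on these networks. And the flow on a link under MTE-MDM can differ, by almost the entire demand, from its flow under every common copula.

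## 6 Conclusion

Letting the worst-case copula depend on the destination is what keeps the robust Markovian equilibrium tractable once nodes have three exits and there are three destinations. Without this freedom, the convex program of MTE-MDM with shrunken errors still approximates the robust value. Its factor is the best that a polynomial-time algorithm can guarantee, unless P = NP.

The networks in Proposition 6 are artificial and have many destinations. We have not determined the threshold for a fixed number of destinations, nor the exact value of $\kappa(F,m)$ for exponential or normal errors at finite $m\ge3$.

## A Proofs

The set of copulas of a given dimension is convex and weakly compact. The function $\varphi(c;C,s)$ is affine in $C$. It is also continuous in $C$, because quantile functions are continuous almost everywhere and the marginals are fixed and integrable. Both $\varphi$ and $\varphi^*$ are concave and nondecreasing in $c$, commute with adding a constant to all coordinates, and are at most $\min_jc_j$.

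### A.1 Proof of Lemma 1

In (2) we may take $t_{ij}\ge\tau_{ij}(0)$. Feasibility implies $w_i^d\le t_{ij}+w_j^d$, so $w_i^d\le\sum_At_{kl}$. Each $\Psi_{ij}$ is superlinear, so $\mathbf t$ is bounded on superlevel sets of the objective. There $\mathbf w$ is bounded below at the origins, and hence along paths from the origins. The maximum is therefore attained.

Choose a maximizer with the largest $\sum w_i^d$. All its constraints are tight, since a slack $w_i^d$ could be raised. Slater's condition holds with $\mathbf w=0$ and large $\mathbf t$. With multipliers $n_i^d$, the optimality conditions are the equilibrium conditions.

Conversely, let $(\mathbf t,\mathbf w,\mathbf x)$ be an equilibrium and let $(\hat{\mathbf t},\hat{\mathbf w})$ be feasible. Then
$$\hat w_i^d-w_i^d\le\sum_jp_{ij}^d\,(\hat t_{ij}-t_{ij}+\hat w_j^d-w_j^d).$$
Multiplying by $n_i^d$ and summing gives
$$\sum h_i^d(\hat w_i^d-w_i^d)\le\sum f_{ij}(\hat t_{ij}-t_{ij})\le\sum\big(\Psi_{ij}(\hat t_{ij})-\Psi_{ij}(t_{ij})\big).$$
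So the equilibrium is optimal.

If $(\mathbf t,\mathbf w)$ is feasible for $C$ and $\delta>0$, then $(\mathbf t+\delta,\mathbf w)$ is feasible for all copulas near $C$. Thus $Z(\cdot,s)$ is lower semicontinuous and attains its minimum. The inequality $Z^*\le Z^c$ follows from $\varphi^*\le\varphi$. Finally, $\varphi$ is concave in $s$ and largest at $s=0$, so it is nonincreasing in $s$. □

### A.2 Proof of Proposition 1

Let $(\mathbf t,\mathbf w,\mathbf x)$ be the MTE-MDM, and suppose that (3) holds. For each exit $j$, the events $\{J^d=j\}$ are nested up to null sets. They cut the sample space into pieces whose probabilities are the lengths of the intervals into which the points $1-p_{ij}^d$ cut $[0,1]$. On each piece, let $U_{ij}$ be uniform on the corresponding interval. Then $U_{ij}$ is uniform, and
$$\{J^d=j\}=\{U_{ij}>1-p_{ij}^d\}\qquad\text{for every }d.\tag{5}$$
Under this copula $C$, the rule $J^d$ attains the value (1), so it selects a cheapest exit almost surely. Hence $(\mathbf t,\mathbf w,\mathbf x)$ is an equilibrium under $C$, and $Z(C,1)=Z^*(1)$ by Lemma 1.

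Conversely, suppose $Z(C,1)=Z^*(1)$. Then $(\mathbf t,\mathbf w)$ is feasible, and hence optimal, for $C$. Suppose one of its constraints $(i,d)$ is slack, and raise $w_i^d$ slightly. Under A3, $\varphi^*$ is strictly increasing in every coordinate, and $\varphi\ge\varphi^*$. So the constraints at the predecessors of $i$ become slack. Repeating this along a simple path back to an origin raises the objective, which is a contradiction. Thus $\varphi=\varphi^*$ at every $c_i^d$.

Let $J^d$ be a cheapest exit under $C_i$, with law $q$. Then
$$\varphi^*(c;1)=c\cdot q-\sum_jE[F_j^{-1}(U_j);J^d=j]\ge c\cdot q-\sum_j\Phi_j(q_j)\ge\varphi^*(c;1).$$
Equality forces $q=p_i^d$. As $F_j^{-1}$ is strictly increasing, it also forces (5) up to null sets, and (5) implies (3).

With two exits, take one uniform variable $V$ and let $J^d$ be the first exit when $V<p_{i1}^d$. With two destinations, take a maximal coupling. □

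### A.3 Proof of Proposition 2

Fix a destination and a node with $m'$ exits, where $2\le m'\le m$; a single exit is trivial. Under $C^a$, two given exits are paired with probability $\pi=1/(2\lceil m'/2\rceil-1)$. Put $\kappa=(1+\pi)/2=\kappa_{m'}\ge\kappa_m$. We show that
$$\varphi(c;C^a,1)\le\varphi^*(c;\kappa).\tag{6}$$

Let $p$ solve (1) at scale $\kappa$, with $p_j=0$ for exits outside $G_d$. Examine the blocks in uniformly random order. Let $R_j$ be the total $p$-mass of the block of $j$ and all later blocks. On reaching this block, select $j$ if $U_j>1-p_j/R_j$; an exit with $p_j=0$ is never selected. For a pair $\{j,k\}$ the two selection events are disjoint, because $U_k=1-U_j$ and $p_j+p_k\le R_j$.

Condition on the partition and its order. By induction, the block of $j$ is reached with probability $R_j$, and this event is independent of $U_j$. So the selected exit $J$ has law $p$. For $0<p_j<1$,
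$$E[\tilde\epsilon_j;J=j]=R_j\Phi_j(p_j/R_j)\ge\Phi_j(p_j)\,\frac{R_j-p_j}{1-p_j}.$$
The inequality uses concavity of $\Phi_j$ on $[p_j,1]$ and $\Phi_j(1)=0$.

Another exit $k$ contributes to $R_j$ with probability $\pi+(1-\pi)/2=\kappa$. Hence $E[R_j-p_j]=\kappa(1-p_j)$. After averaging, $E[\tilde\epsilon_j;J=j]\ge\kappa\Phi_j(p_j)$. Both sides of this inequality vanish if $p_j\in\{0,1\}$. Therefore
$$\varphi(c;C^a,1)\le E[c_J-\tilde\epsilon_J]\le c\cdot p-\kappa\sum_j\Phi_j(p_j),$$
which is (6).

By (6), the feasible set defining $Z(C^a,1)$ lies inside the one defining $Z^*(\kappa_m)$. The other inequalities follow from Lemma 1. For independence, use singleton blocks and $\pi=0$. □

### A.4 Proof of Proposition 3

The maximum in Definition 2 is attained, by compactness. Inequality (4) passes to any subset of the exits on letting the other costs tend to infinity, and to any scale $\sigma_i$ by homogeneity. Using its copula at every node gives
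$$Z^c(1)\le Z^*(\kappa(F,m))\le Z^c(\kappa(F,m)).$$
The lower bound $\kappa(F,m)\ge\kappa_m$ is (6).

For the upper bound, let $S_k$ be the sum of the $k$ largest of the $m$ errors. If exit $j$ is among these with probability $q_j$, then $ES_k\le\sum_j\Phi(q_j)\le m\Phi(k/m)$. Under every copula, therefore,
$$\sum_{j<l}E\max\{\tilde\epsilon_j,\tilde\epsilon_l\}=\sum_{k=1}^{m-1}ES_k\le m\sum_{k=1}^{m-1}\Phi(k/m).\tag{7}$$
Inequality (4), applied to two exits of zero cost, makes each term on the left at least $2\kappa\Phi(1/2)$. This gives $\kappa\le\bar\kappa(F,m)$. Strict concavity of $\Phi$ gives $\bar\kappa(F,m)<1$ for $m\ge3$.

For a uniform sign, $\Phi(p)=\min\{p,1-p\}$, and so
$$\bar\kappa=\frac{2\lfloor m^2/4\rfloor}{m(m-1)}=\kappa_m.$$
Adding an independent centred normal variable with standard deviation $\delta$ makes the law admissible and changes $\Phi$ by at most $\delta$. □

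### A.5 Proof of Proposition 4

As in A.3, it suffices to prove each inequality at one node.

*(i)* Take unit scale and put $\gamma=\ln4$. Here $\Phi(p)=-p\ln p$. We must show that, for independent unit exponentials $X_j$,
$$E\max_j(u_j+X_j)-1\ge\frac1\gamma\ln\sum_je^{\gamma u_j}.\tag{8}$$
Normalize so that $0=u_1\ge u_2\ge\cdots$, and put $a_j=e^{u_j}$. Equality holds for one exit. Add exit $n$, and write $a=a_n$ and $S=\sum_{j<n}a_j\ge1$. The left side of (8) grows by
$$a\int_0^1\prod_{j<n}(1-a_jz)\,dz\ge a\int_0^1(1-z)^S\,dz=\frac a{1+S}.$$
The right side grows by $\gamma^{-1}\ln(1+1/r)$, where
$$r=a^{-\gamma}\sum_{j<n}a_j^\gamma\ge a^{-\gamma}+\frac{S-1}a.$$
It is thus enough to show $r\ge g\big((1+S)/(\gamma a)\big)$, where $g(x)=1/(e^{1/x}-1)$.

With $y=1/x$, we have $g'(x)=\big(y/(2\sinh(y/2))\big)^2\le1$. Hence
$$g\Big(\frac{1+S}{\gamma a}\Big)\le\frac1{2^a-1}+\frac{S-1}{\gamma a}.$$
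Since $\gamma>1$, it remains to check that $2^a-1\ge a^\gamma$ on $(0,1]$. Equality holds at $a=1$. The derivative of $\ln(2^a-1)$ with respect to $\ln a$ is $x/(1-e^{-x})$ at $x=a\ln2$. This increases in $a$ and equals $\gamma$ at $a=1$, which proves the claim.

*(ii)* Write $\tilde\epsilon_j=\langle v_j,\xi\rangle$, with $\xi$ standard Gaussian and $|v_j|=\sigma_j$. Put $\kappa=\sqrt{(1-\rho)/2}$. Then
$$|v_j-v_k|^2-\kappa^2(\sigma_j+\sigma_k)^2\ge\tfrac{1+\rho}2(\sigma_j-\sigma_k)^2\ge0.$$

Let $p>0$ solve (1) at scale $\kappa$. The differentiable convex function $u\mapsto E\max_j(u_j+\tilde\epsilon_j)-p\cdot u$ is coercive modulo constants. At a minimizer, $J=\arg\max_j(u_j+\tilde\epsilon_j)$ has law $p$.

The events $\{J=j\}$ are polyhedra in $\xi$. Let $P_{jk}$ be the Gaussian surface area of the facet shared by cells $j$ and $k$, which is normal to $v_j-v_k$. The divergence theorem gives
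$$E\tilde\epsilon_J=\sum_{j<k}|v_j-v_k|P_{jk}\ge\kappa\sum_j\sigma_j\sum_{k\ne j}P_{jk}.$$

The Gaussian isoperimetric inequality (Borell, 1975) states that a set of Gaussian measure $p$ has Gaussian surface area at least $I(p)$, the standard normal density at its $p$-quantile. Since $\Phi_j=\sigma_jI$, we obtain $E\tilde\epsilon_J\ge\kappa\sum_j\Phi_j(p_j)$. The proof ends as in A.3.

*(iii)* The lower bounds are (i), and (ii) with $\rho=0$. The upper bound $\bar\kappa(F,m)$ tends to $\int_0^1\Phi(p)\,dp\,/\,\Phi(1/2)$. This equals $1/\ln4$ in the exponential case and $1/\sqrt2$ in the normal case. □

### A.6 Plain Networks

Call an acyclic network *plain* if it has fixed costs $t^0\ge0$ and, at each node, the exits either all have error law $F$ or all have no error. Let $\bar w$ be its expected minimum costs, computed backwards from the destinations, and let $\bar Z=\sum h_i^d\bar w_i^d$. Let $H\ge1$ be the total demand and $\mu=E|\tilde\epsilon|$.

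Give the error-free links the law of $\delta\tilde\epsilon$, and set $\tau_{ij}(f)=t_{ij}^0+\delta f$. The resulting network is of type $F$ and satisfies A1–A4. In any equilibrium, flows are at most $H$. So $|t_{ij}-t_{ij}^0|\le\delta H$ and $\Psi_{ij}(t_{ij})\le\delta H^2/2$. For $s\le1$, backward induction gives $|w_i^d-\bar w_i^d|\le\delta|A|(H+\mu)$.

By Lemma 1, the value of (2) and all exit costs $t_{ij}+w_j^d$ are then within
$$\zeta=2\delta|A|H(H+\mu)\tag{9}$$
of their plain counterparts. This holds uniformly over copulas, and also for MTE-MDM. An inverse-polynomial $\delta$ makes $\zeta$ smaller than any prescribed constant.

### A.7 Proof of Proposition 5

We reduce from 3-colouring a graph $(V,E)$. Build a plain network with zero costs and destinations $1,2,3$:

- Each edge is an origin, with unit demand to each destination and error-free links to its two end vertices.
- Each vertex has links with error law $F$ to three nodes $a_1,a_2,a_3$.
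- Node $a_j$ has error-free links to the two destinations other than $j$.

At a vertex $v$ we have $\bar w_v^d=-E\max_{j\ne d}\tilde\epsilon_{vj}\ge-2\Phi(1/2)$.

Suppose the graph has a proper colouring. At a vertex of colour $k$, give exit $k$ the value $1-U$ and the other two exits the value $U$. Both destinations other than $k$ then attain the lower bound. Every edge has, for every $d$, an end whose colour is not $d$. So $\min_C\bar Z=-6|E|\Phi(1/2)$.

Now take any copula, and put $g=2\Phi(1/2)(1-\bar\kappa(F,3))>0$. By (7), each vertex has a destination $d$ with $\bar w_v^d\ge-2\Phi(1/2)+g$. Colour the vertex with that destination. If the graph is not 3-colourable, some edge is monochromatic, and $\bar Z\ge-6|E|\Phi(1/2)+g$.

Apply A.6 with $\zeta\le g/10$. Estimates of $Z^c(1)$ within $g/10$, for the given graph and for a bipartite graph with equally many edges, then decide colourability. □

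### A.8 A Sampling Lemma

Write $[n]=\{1,\dots,n\}$. Given a collection of arrays $M\in[\nu]^{R\times K}$, its *incidence multigraph* has one edge for each cell $(r,l)$ of each array $M$. That edge joins $M$ to the point $(l,M_{rl})$.

**Lemma 2.** *Let $R,K,Q$ be positive integers, $\eta>0$ and $\beta=e^{-2\eta^2K}$. There are an integer $\nu$ and nonempty families $\mathcal M_1,\dots,\mathcal M_Q$ of arrays, all of equal size, such that:*

*(i) the incidence multigraph of all the arrays has no cycle of length at most $2K$, where a double edge counts as a cycle;*

*(ii) for each family, each row $r$ and each function $y:[K]\times[\nu]\to[0,1]$, all but a fraction $4\beta$ of the arrays in the family satisfy*
$$\frac1K\sum_ly(l,M_{rl})\ge\frac1{K\nu}\sum_{l,n}y(l,n)-2\eta.$$

*Proof.* Fix an integer $\lambda$ with $4\beta^2\lambda>K\ln(1+1/\eta)$. Draw $2\lambda\nu$ independent uniform arrays for each family.

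Rounding $y$ down to multiples of $\eta$ leaves at most $(1+1/\eta)^{K\nu}$ functions. For a rounded function and a fixed row, Hoeffding's inequality shows that an array falls more than $\eta$ below the mean with probability at most $\beta$. By the same inequality, more than $4\beta\lambda\nu$ arrays of a family do so with probability at most $e^{-4\beta^2\lambda\nu}$. The union bound over families, rows and rounded functions tends to zero as $\nu\to\infty$.

A cycle of length $2j$ uses two cells in each of $j$ arrays, and it requires $j$ independent equalities of entries. So the expected number of cycles of length at most $2K$ is at most
$$\sum_{j\le K}(2Q\lambda\nu)^j(RK)^{2j}\nu^{-j},$$
which does not depend on $\nu$.

For large $\nu$, some outcome therefore has at most $\lambda\nu$ short cycles and satisfies all the deviation bounds. Delete one array from each short cycle, and then trim every family to $\lambda\nu$ arrays. Rounding accounts for the second $\eta$ in (ii). □

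### A.9 Proof of Proposition 6

**Step 1: Cost vectors that defeat every copula.** Since $\alpha>\kappa(F,m)$, every copula $C$ has a cost vector $c$ with $\varphi(c;C,1)>\varphi^*(c;\alpha)$. By continuity we may take $c$ rational, and by compactness finitely many such vectors suffice for all $C$.

As $C$ varies, the corresponding vectors of differences $\varphi-\varphi^*$ form a compact convex set disjoint from the nonpositive orthant. Separate the two sets strictly, using nonnegative rational weights, and repeat cost vectors to make the weights equal. We obtain $c^1,\dots,c^T$, with $T\ge2$, and $g>0$ such that
$$\frac1T\sum_{z=1}^T\varphi(c^z;C,1)\ge v(\alpha)+g\quad\text{for all }C,\qquad\text{where } v(s)=\frac1T\sum_{z=1}^T\varphi^*(c^z;s).\tag{10}$$

After adding a constant to all coordinates, we may assume that $c^z\ge0$ and $0\le\varphi(c^z;C,s)\le B$ for all $C$, $z$ and $s\le1$. Write $v=v(\alpha)$. Then $v(1)\le v$ and $v+g\le B$.

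Set $\eta=g/(8B)$, $k=\lceil1/\eta\rceil$ and $\ell=T/\eta^2$. Choose a rational $b\in(v,v+g/2)$. Then choose $\varepsilon'\in(0,\varepsilon/2]$ with $(1-\varepsilon')b>v$, and put $\delta_0=\varepsilon'/(2k^2\ell^2)$.

**Step 2: Label Cover.** We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; Feige, 1998). For every $\delta_0>0$ there are constants $L,L',\Gamma$ for which the problem below is NP-hard.

> The input is a bipartite graph $(X,Y,E)$ with degrees at most $\Gamma$, in which all vertices of $Y$ have the same degree, and a surjection $\pi_e:[L]\to[L']$ for each edge. A labelling satisfies $e=(u,y)$ if $\pi_e$ maps the label of $u$ to the label of $y$. Decide whether all edges can be satisfied, or at most a fraction $\delta_0$.

Put $R=L^k$ and $K=kT^L$. Duplicating labels in $[L]$ changes neither case. We may therefore take $L$ so large that $\beta=e^{-2\eta^2K}$ satisfies $4\beta R\le\varepsilon'/2$.

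A *tuple* $q$ consists of a vertex $y\in Y$ and a sequence of edges $e_i=(u_i,y)$, $i\in[k]$, with repetition allowed. A vector $(a_1,\dots,a_k)\in[L]^k$ is *consistent* for $q$ if all the labels $\pi_{e_i}(a_i)$ coincide. List the consistent vectors, with repetition, as rows $r=1,\dots,R$.

Each tuple shares a vertex of $X$ with a bounded number of other tuples. Colour the tuples greedily with a constant number $Q$ of colours, so that distinct tuples sharing such a vertex have different colours. Take the families of Lemma 2. Neither they nor the constants above depend on the input.

**Step 3: The plain network.** The $K$ *layers* are the pairs $l=(i,\omega)\in[k]\times[T]^L$, in a fixed order. For each $u\in X$, layer $l$ and $n\in[\nu]$, create a *junction* $(u,l,n)$. It has $m$ exits of zero cost and error law $F$, leading to $m$ private *ports*. All other links are error-free.

A *commodity* is a pair $(q,M)$, where $M$ belongs to the family indexed by the colour of $q$. It has its own origin, its own destination and unit demand. Each row $r$, with consistent vector $(a_1,\dots,a_k)$, gives it a *chain* that visits the junction $(u_i,l,M_{rl})$ in each layer $l=(i,\omega)$. There the chain uses the cost vector $c^z$ with $z=\omega_{a_i}$. That is, port $j$ gets a link of cost $c_j^z$ to the next junction of the chain, or to the destination after the last layer.

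The origin has two exits. One leads to a *root*, which is linked to the first junctions of the $R$ chains. The other leads to the marked link, which is shared by all commodities, has cost $Kb$, and is followed by a link to every destination. Unspecified costs are zero. Replace the exits of each root, each port and the head of the marked link by a binary tree, so that all out-degrees are at most $m$. The network is acyclic and has polynomial size.

*Users cannot change chains.* Consider a path from the root of $(q,M)$ to its destination. It passes through one junction in each layer, and each link between layers belongs to some chain. Record the array of each chain used and the point $(l,n)$ of each junction. This gives a closed walk of length $2K$ in the incidence multigraph, starting at $M$ and visiting each of $K$ points once.

By Lemma 2(i), the edges of this walk form a tree. So the walk leaves each point along the edge by which it arrived. All the chains used therefore have the same array and the same row. Their tuples have the same colour, and consecutive ones share a vertex of $X$, so they all equal $q$.

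The $R$ chains of a commodity are also disjoint, since there are no double edges. It follows that the expected minimum cost at its root is
$$\min_{r\in[R]}\ \sum_{l=(i,\omega)}\varphi\big(c^{\omega_{a_i}};C_{(u_i,l,M_{rl})},s\big),\tag{11}$$
where $(a_1,\dots,a_k)$ is row $r$. The cost at its origin is the smaller of (11) and $Kb$.

Each chain uses each cost vector exactly $K/T$ times. So (11) is at least $Kv(s)$, and under MTE-MDM the cost at the root is exactly $Kv(s)$.

**Step 4: Satisfiable instances.** Let $a(u)$, $u\in X$, be the labels in a labelling that satisfies all edges. At junction $(u,(i,\omega),n)$, use a copula attaining $\varphi^*(c^z;s)$ for $z=\omega_{a(u)}$. The vector $(a(u_1),\dots,a(u_k))$ is consistent for every tuple, and its chain costs $Kv(s)$. Therefore
$$\min_C\bar Z(C,s)=HKv(s)\qquad\text{for }s\in\{\alpha,1\}.\tag{12}$$

**Step 5: Unsatisfiable instances.** Fix any common copula. For $u\in X$ and $i\in[k]$, define
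$$\bar\varphi(\omega,z)=\frac1\nu\sum_n\varphi\big(c^z;C_{(u,(i,\omega),n)},1\big),\qquad S_{u,i}(a)=E_\omega\,\bar\varphi(\omega,\omega_a),$$
where $\omega$ is uniform on $[T]^L$. By (10), the mean $\bar S$ of $\bar\varphi$ over $[T]^L\times[T]$ is at least $v+g$.

Under the uniform measure on this set, the functions $\chi_a(\omega,z)=T\,\mathbf 1\{\omega_a=z\}-1$ are orthogonal, with squared norm $T-1$. Also $\langle\bar\varphi,\chi_a\rangle=S_{u,i}(a)-\bar S$. Bessel's inequality gives
$$\sum_a\big(S_{u,i}(a)-\bar S\big)^2\le(T-1)B^2.$$
Hence the list $\mathcal L(u,i)=\{a:S_{u,i}(a)<v+g-\eta B\}$ has at most $\ell$ elements.

Call a tuple *bad* if $\pi_{e_i}(\mathcal L(u_i,i))$ meets $\pi_{e_{i'}}(\mathcal L(u_{i'},i'))$ for some $i<i'$. Fix such a pair of positions, and label the graph at random as follows. Each $u$ takes a uniform element of $\mathcal L(u,i)$. Independently, each $y$ picks a uniform incident edge $e'=(u',y)$ and takes the image under $\pi_{e'}$ of a uniform element of $\mathcal L(u',i')$. Empty lists give arbitrary labels.

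The expected fraction of satisfied edges is at least $\ell^{-2}$ times the fraction of tuples that are bad at $(i,i')$. It is also at most $\delta_0$. So the fraction of bad tuples is at most $k^2\ell^2\delta_0=\varepsilon'/2$.

If a tuple is not bad, each consistent vector has $a_i\in\mathcal L(u_i,i)$ for at most one $i$. Therefore
$$\frac1k\sum_iS_{u_i,i}(a_i)\ge\Big(1-\frac1k\Big)(v+g-\eta B)\ge v+g-2\eta B.$$

For each row of this tuple, apply Lemma 2(ii) to the function
$$((i,\omega),n)\mapsto\varphi\big(c^{\omega_{a_i}};C_{(u_i,(i,\omega),n)},1\big)/B.$$
Except for a fraction $4\beta R\le\varepsilon'/2$ of the arrays, all $R$ chains then cost at least $K(v+g-4\eta B)=K(v+g/2)$.

Thus at least $(1-\varepsilon')H$ commodities have root cost at least $K(v+g/2)>Kb$. All costs at the origins are nonnegative, so
$$\bar Z(C,1)\ge(1-\varepsilon')KbH.\tag{13}$$

**Step 6: Congestion and flows.** Put
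$$\theta=K\min\{v+g/2-b,\ (1-\varepsilon')b-v\}>0,$$
and apply A.6 with $\zeta\le\varepsilon\theta/8$. By (12), satisfiable instances have $Z^c(\alpha)\le(Kv+\theta/8)H$. The same bound holds for $Z^*(\alpha)$ in both cases. By (13), unsatisfiable instances have $Z^c(1)\ge(Kv+7\theta/8)H$. Choose rationals $b_1<b_2$ between these two coefficients.

Suppose the plain costs of the two exits of an origin differ by at least $\theta/2$. By (9), their equilibrium costs differ by at least $\theta/4$, in the same direction. By Markov's inequality, the dearer exit is chosen with probability at most $8\delta\mu/\theta\le\varepsilon/2$.

In an unsatisfiable instance, Step 5 now puts at least $(1-\varepsilon')(1-\varepsilon/2)H\ge(1-\varepsilon)H$ on the marked link, under every common copula.

In a satisfiable instance, let $C$ attain $Z^c(1)$. By (9) and (12), $\bar Z(C,1)\le HKv(1)+2\zeta$. Every commodity has plain cost at least $Kv(1)$. So each has plain cost at most $Kv(1)+2\zeta\le Kb-\theta/2$, and this must be the cost at its root. The marked link then carries at most $\varepsilon H$.

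Under MTE-MDM every root has plain cost $Kv(1)$ in both cases, so the same flow bound holds. □
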